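# The Price of Adaptive Survey Weight Regularization under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking survey weights toward a constant lowers the noise that differential privacy requires. It also introduces bias, and the best amount of shrinkage depends on the confidential data. Seeman, Si and Reiter computed this amount and proposed a procedure for estimating it. We determine how closely a zero-concentrated differentially private algorithm can match the mean-squared error of the best shrinkage on every sample. Let $\kappa$ be the ratio of the largest allowed weight to the uniform weight, and let $d$ be the number of response variables. When the variables share one shrinkage parameter, the least possible error ratio is $(1+o(1))(1+4\log\kappa/d)$. It is $\Theta(1+\log\kappa/d)$ when each variable has its own parameter, and $\Theta(\log\kappa)$ when each also has its own privacy budget. The upper bounds are finite-sample guarantees for explicit algorithms. The lower bounds apply to all algorithms as $\kappa\to\infty$. For the earlier procedure, the ratio is at least of order $\kappa^2$.

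**Keywords:** confidentiality; oracle inequality; shrinkage; survey weights

## 1 Introduction

Survey weights correct for unequal selection probabilities, but they give some respondents a large influence on published estimates. Under differential privacy (DP), the Gaussian mechanism must add noise in proportion to the largest possible influence. If weights can reach $\kappa$ times the uniform weight, a weighted mean needs $\kappa^2$ times the noise variance of an unweighted mean.

Seeman, Si and Reiter [SSR] address this by shrinking the weights linearly toward a constant. They derive the optimal shrinkage $\lambda^*$, which depends on the confidential gap between the weighted and unweighted means, and estimate it with the exponential mechanism. Their main accuracy result, Theorem 2, bounds the error in terms of the sampled shrinkage parameter. It does not compare that error with the error at $\lambda^*$. (We refer throughout to the November 2024 version of their paper.)

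This leaves the question we study: how much of the benefit of $\lambda^*$ can a data steward obtain once the cost of learning it is counted?

### 1.1 Contributions

We compare private algorithms with *oracles* that tune the shrinkage on the confidential sample at no privacy cost. The *price* of an oracle is the smallest factor by which a private algorithm can match its mean-squared error (MSE) on all samples.

1. In Sections 3.2 and 3.3, we determine three prices, each by an algorithm and a matching lower bound.

   | The oracle tunes | Price |
   |---|---|
   | one shrinkage parameter for all $d$ variables | $(1+o(1))(1+4\log\kappa/d)$ |
   | one parameter per variable | $\Theta(1+\log\kappa/d)$ |
   | one parameter and one privacy budget per variable | $\Theta(\log\kappa)$ |

   For $d=1$, all three are the oracle of [SSR]. In that case we also find the second-order term: the square root of the price is $2\sqrt{\log\kappa}-\sqrt{\log\log\kappa}+O(1)$.

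2. In Section 3.4, we give a publishable error bound with finite-sample validity, and we account for sampling error.

3. In Section 4, we prove that three existing approaches fall short.
   - The procedure of [SSR] loses a factor at least of order $\kappa^2$. Its stated privacy guarantee also fails at small budgets.
   - Any method that competes well with the best weight trimming loses a factor of order $\kappa^2$ against shrinkage.
   - Any post-processing of the Gaussian mechanism loses $(4-o(1))\log\kappa$ against the per-variable oracle. Our loss is bounded once $d\ge\log\kappa$.

### 1.2 Related Literature

Drechsler and Bailie [DB] review the obstacles to DP for surveys, and Li and Reiter [LR] note that weighting remains one of them. The closest DP literature chooses clipping thresholds privately [AKMV, HLY, DKSS, JK]. Clipping helps when few records contribute much. Shrinkage helps when the weights barely change the mean, however many of them are large. Proposition 3 shows that these two goals conflict.

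Without privacy, combining an unbiased estimator with a precise but biased one is a classical problem [Bi, CZY, AKS]. Our criterion follows the oracle inequalities of Donoho and Johnstone [DJ] and the adaptation regret of Armstrong, Kline and Sun [AKS]. In Gaussian models, the logarithmic penalty appears in [DJ], second-order terms in [Jo], and the gain from shrinking a block of coordinates together in [Ca]. Those works take the noisy observations as given. Here the algorithm chooses what to measure and pays for every measurement from one budget, and a lower bound must cover non-Gaussian mechanisms.

We borrow several devices. Our two-sample argument follows the constrained risk method of Brown and Low [BL]. Algorithm 1 is in the spirit of propose-test-release [DL]. Algorithm 2 uses selection with a stop symbol [DR]. It also gives unequal budgets to its rounds, as Ghazi, Kumar and Manurangsi [GKM] do to avoid a union bound. Algorithm 3 controls sensitivity by thresholding at an order statistic, an idea related to [DR, LT].

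## 2 Background

### 2.1 Finite Population Estimation

We use the model of [SSR], with $d\ge1$ response variables in place of one. A sample $\mathcal S=\{(y_i,w_i)\}_{i=1}^n$ comes from a population of size $N$. Responses satisfy $y_i\in[0,U_Y]^d$ and weights satisfy $w_i\in[L_W,U_W]$, where $L_W\ge1$ and $U_W>N/n$. The bounds, $n$ and $N$ are public. The weighted mean, the unweighted mean and their difference are

$$\hat\theta=\frac1N\sum_i w_iy_i,\qquad \bar y=\frac1n\sum_i y_i,\qquad D=\hat\theta-\bar y .$$

With design weights, $\hat\theta$ is unbiased for the population mean $\theta$. For a privacy budget $\rho>0$, put

$$\kappa=\frac{nU_W}{N},\quad a=1-\frac1\kappa,\quad t=2\sqrt{\log\kappa},\quad \Delta=\frac{U_YU_W}{N},\quad \mu=\sqrt{2\rho},\quad \sigma=\frac{\Delta\sqrt d}{\mu}.$$

We often use the identity $e^{-t^2/2}=\kappa^{-2}$. Norms are Euclidean. Symbols $Z$, with any decoration, denote independent standard normal variables or vectors. The constant $C$ and the constants in $O(\cdot)$ are absolute.

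### 2.2 Privacy Definitions and Methods

**Definition 1** ([BS]). Two samples are adjacent if they differ in one record. An algorithm $M$ satisfies $\rho$-zCDP if $d_\alpha(M(\mathcal S)\,\|\,M(\mathcal S'))\le\alpha\rho$ for all adjacent samples and all $\alpha>1$. Here $d_\alpha$ is the Rényi divergence.

The sensitivity of a statistic is its largest change in norm between adjacent samples. We use four known facts.

- **Gaussian mechanism** [BS]. Adding $\omega Z$ to a statistic of sensitivity $\eta$ satisfies $\eta^2/(2\omega^2)$-zCDP.
- **Exponential mechanism** [MT, CR]. If every score $u_o$ has sensitivity at most $\eta$, drawing $o$ with probability proportional to $e^{bu_o}$ satisfies $(b^2\eta^2/2)$-zCDP.
- **Composition** [BS]. Budgets add under adaptive composition, and post-processing is free.
- **Group privacy** [BS]. For samples that differ in $k$ records, a $\rho$-zCDP algorithm has $d_\alpha\le\alpha(\mu k)^2/2$. Letting $\alpha\downarrow1$ bounds the Kullback–Leibler divergence.

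One record contributes a value in $[-\Delta/\kappa,\,a\Delta]$ to $D_j$. Hence each $D_j$ has sensitivity at most $\Delta$.

## 3 DP Finite Population Estimation

We first define the oracles, then give the algorithms, and then prove that they are optimal.

### 3.1 Bias-Precision-Privacy Trade-offs

Replacing $w_i$ by $(1-\lambda)w_i+\lambda N/n$ gives the estimate $\hat\theta-\lambda D$. Each of its coordinates has sensitivity $\Delta(1-a\lambda)$. Suppose the Gaussian mechanism releases variable $j$ with shrinkage $\lambda_j\in[0,1]$ and budget $\rho_j$. The MSE about $\hat\theta$ is then

$$\sum_{j=1}^d\left[\frac{\Delta^2(1-a\lambda_j)^2}{2\rho_j}+\lambda_j^2D_j^2\right].\tag{1}$$

**Definition 2.** The oracle errors $\ell_{\rm com}\ge\ell_{\rm sep}\ge\ell_{\rm all}$ are the minima of (1) over, respectively:

- a common $\lambda_j=\lambda$, with $\rho_j=\rho/d$;
- separate $\lambda_j$, with $\rho_j=\rho/d$;
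- separate $\lambda_j$ and all budgets with $\sum_j\rho_j=\rho$.

The *ratio* of an algorithm $M$ to an oracle error $\ell$ is $\sup_{\mathcal S}\mathbb E\|M(\mathcal S)-\hat\theta\|^2/\ell(\mathcal S)$. The prices $\Lambda_{\rm com}\le\Lambda_{\rm sep}\le\Lambda_{\rm all}$ are the infima of these ratios over all $\rho$-zCDP algorithms.

For a budget fraction $\beta\in(0,1]$, define

$$L_\beta(\lambda;q)=\frac{d(1-a\lambda)^2}{\beta}+\lambda^2q^2,\qquad F(q)=\min_{\lambda\in[0,1]}L_1(\lambda;q),\qquad h(q)=\frac{dq^2}{d+q^2}.$$

Then $\ell_{\rm com}=\sigma^2F(\|D\|/\sigma)$. As in Lemma 1 of [SSR], the quadratic $L_\beta(\cdot\,;q)$ is minimized on $[0,1]$ at

$$\lambda_\beta(q)=\min\left\{1,\ \frac{ad}{a^2d+\beta q^2}\right\}.$$

**Lemma 1.** *For all $q,q'\ge0$:*

1. $\max\{d/\kappa^2,\,h(q)\}\le F(q)\le d$.
2. $L_1(1;q)\le(1+q^2/d)F(q)$.
3. $\min_\lambda\sqrt{L_\beta(\lambda;q)}\le\sqrt{dq^2/(d+\beta q^2)}+\sqrt{d/\beta}\,/\kappa$.
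4. *If $q>0$, then $L_\beta(\lambda;q')\le\max\{1,(q'/q)^2\}L_\beta(\lambda;q)$. The same holds for $F$.*

The proof is in Appendix A.1.

### 3.2 DP Algorithms for Survey Weight Regularization

#### A common shrinkage parameter

When $D=0$, using the weights costs $\kappa^2$ times the oracle error. An algorithm can afford this mistake only with probability about $\kappa^{-2}$, so it needs $t$ standard deviations of evidence before it uses them.

If $r=\|D\|/\sigma$ exceeds $t$, that evidence costs only a fraction $t^2/r^2$ of the budget. Algorithm 1 uses a cheap pilot estimate to predict this fraction. It spends about that much on a test and keeps the rest for the release.

> **Algorithm 1.** Let $m=d+t^2$, $\varepsilon=\min\{1/20,\,m^{-1/5}\}$, $q_0=\varepsilon^{-2}$ and $r=\|D\|/\sigma$.
>
> 1. Draw $Q=r+Z_1/\sqrt\varepsilon$.
> 2. If $Q\le q_0$, set $\hat\lambda=1$ and $\beta=1-\varepsilon$.
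> 3. Otherwise set $s=\min\{1-\varepsilon,\ t/Q+3\varepsilon\}^2$ and $\beta=1-\varepsilon-s$. Draw $V=\sqrt s\,r+Z_2$. Set $\hat\lambda=1$ if $V<t$, and $\hat\lambda=\lambda_\beta(Q)$ if $V\ge t$.
> 4. Return $M=\hat\theta-\hat\lambda D+\sigma(1-a\hat\lambda)Z/\sqrt\beta$.

**Theorem 1.** *Algorithm 1 satisfies $\rho$-zCDP. For all $n,d,\kappa,\rho$ and every sample,*

$$\mathbb E\|M-\hat\theta\|^2\le\left(1+\frac{C}{(d+\log\kappa)^{1/5}}\right)\left(1+\frac{4\log\kappa}{d}\right)\ell_{\rm com}.$$

*Proof.* The statistic $r$ has sensitivity at most $\mu$, so Step 1 costs $\varepsilon\rho$. For each value of $Q$, the remaining steps cost $(1-\varepsilon)\rho$ in total. This proves privacy.

Given $(Z_1,Z_2)$, the MSE is $\sigma^2L$, where $L=L_\beta(\hat\lambda;r)$. We show that $\mathbb EL\le(1+O(\varepsilon))(m/d)F(r)$. Note that

$$\beta\ge\varepsilon/2,\qquad m\le\varepsilon^{-5}\le20^5m,\qquad L\le2d/\varepsilon+r^2 .$$

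*Very small discrepancies.* Suppose $r\le\varepsilon^{5/2}$, so that $tr\le1$. If $Q\le q_0$, Lemma 1(2) gives $L\le(1+O(\varepsilon))F(r)$.

The event $Q>q_0$ has probability at most $e^{-\varepsilon(q_0-1)^2/2}=O(\varepsilon^2)$. On this event, the Chernoff bound gives $\mathbb P(V\ge t\mid Q)\le e^{-t^2/2+tr}\le e\kappa^{-2}$. By Lemma 1(1),

$$\mathbb E[L\mid Q]\le r^2+\frac{2(1+e)d}{\varepsilon\kappa^2}=O(F(r)/\varepsilon).$$

So this event contributes $O(\varepsilon)F(r)$.

*All other discrepancies.* Suppose $r>\varepsilon^{5/2}$. Put $\bar r=\max\{r,q_0\}$ and $x=\varepsilon^3\bar r^2\ge1/\varepsilon$, and define

$$G=\{|Q-r|\le\varepsilon\bar r,\ Z_2\ge-\varepsilon\bar r\}.$$

Then $\mathbb P(G^c)\le3e^{-x/2}$. We always have

$$\frac{L}{F(r)}\le\Big(\frac{2d}\varepsilon+r^2\Big)\Big(\frac1d+\frac1{r^2}\Big)=O(\varepsilon^{-11}+\bar r^2)=O(x^{11}).$$

Hence $G^c$ contributes $O(x^{11}e^{-x/2})F(r)=O(\varepsilon)F(r)$.

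It remains to bound $L$ on $G$. On $G\cap\{Q>q_0\}$ we have

$$(1-\varepsilon)Q\le r\le Q/(1-\varepsilon),\qquad \bar r\le2Q,\qquad \min\{h(r),h(Q)\}\ge1/2.\tag2$$

*Case 1: $Q\le q_0$.* Then $r\le2q_0$, so $r^2\le4\varepsilon^{-4}=O(\varepsilon m)$. Lemma 1(2) gives $L\le(1+r^2/d)F(r)/(1-\varepsilon)$, which suffices.

*Case 2: $Q>q_0$ and $V<t$.* If $\sqrt s=t/Q+3\varepsilon$, then (2) and $s\le1$ give $V\ge\sqrt s\,Q-\varepsilon Q-2\varepsilon Q=t$, a contradiction. Therefore $t>(1-4\varepsilon)Q$. It follows that $r^2\le(1+O(\varepsilon))t^2$ and $t\ge\varepsilon^{-2}/2$. Consequently

$$L\le r^2+2\varepsilon^{-6}e^{-t^2/2}=(1+r^2/d)h(r)+O(\varepsilon).$$

This suffices because $F(r)\ge h(r)\ge1/2$.

*Case 3: $Q>q_0$ and $V\ge t$.* By (2) and Lemma 1(4), it is enough to prove

$$\min_\lambda L_\beta(\lambda;Q)\le(1+O(\varepsilon))(m/d)F(Q).\tag3$$

The definition of $s$ gives $s\le t^2/Q^2+6\varepsilon$, so $1-\beta\le t^2/Q^2+7\varepsilon$. If $t^2\le\varepsilon Q^2$, then $\beta\ge1-8\varepsilon$, and (3) follows from $L_\beta\le L_1/\beta$.

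Otherwise $t^2>\varepsilon^{-3}$, so $\sqrt{d/\beta}/\kappa\le2\varepsilon^{-3}e^{-t^2/4}=O(\varepsilon)$. Also,

$$(1-7\varepsilon)(d+Q^2)\le d+t^2+\beta Q^2\le\frac md\,(d+\beta Q^2).$$

Thus $dQ^2/(d+\beta Q^2)\le(m/d)h(Q)/(1-7\varepsilon)$. Parts (3) and (1) of Lemma 1, with $h(Q)\ge1/2$, now give (3). ∎

In particular, tuning is asymptotically free when $d\to\infty$ and $\log\kappa=o(d)$.

#### Separate shrinkage parameters

Different variables may need different amounts of shrinkage. Running Algorithm 1 on each variable would lose a factor of about $4\log\kappa$. Algorithm 2 instead selects jointly the variables that keep their weights.

> **Algorithm 2.** Let $r_j=|D_j|/\sigma$, $R=\max_jr_j$, $\nu=t/\sqrt d$ and $A=\nu+8$. Let $s=1-4/A$, $\tau=1+2\sqrt A$ and $b_i=A^{-1/2}(d/i)^{1/4}$. Start with $J=\emptyset$.
>
> 1. If $R+Z_0/\sqrt{sd}<1+\nu/\sqrt s$, skip Step 2.
> 2. For $i=1,\dots,d$, draw either an index $j\notin J$, with weight $e^{b_ir_j}$, or the symbol *stop*, with weight $e^{b_i\tau}$. Add a drawn index to $J$. Leave the loop on *stop*.
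> 3. Set $\hat\lambda_j=0$ for $j\in J$ and $\hat\lambda_j=1$ otherwise. Return $M_j=\hat\theta_j-\hat\lambda_jD_j+\sigma(1-a\hat\lambda_j)\sqrt{A/2}\,Z_j$.

**Theorem 2.** *Algorithm 2 satisfies $\rho$-zCDP. For all $n,d,\kappa,\rho$ and every sample,*

$$\mathbb E\|M-\hat\theta\|^2\le\left(10+2\sqrt{\frac{\log\kappa}{d}}\right)^2\ell_{\rm sep}.$$

*Proof.* Each $r_j$, and hence $R$, has sensitivity at most $\mu/\sqrt d$. The three steps cost $s\rho$, $\sum_ib_i^2\rho/d\le2\rho/A$ and $2\rho/A$. These sum to at most $\rho$.

Write $\ell=\ell_{\rm sep}/\sigma^2$ and $k=\#\{j:r_j>1\}$. Applying Lemma 1(1) to one variable at a time gives

$$\sum_j\frac{r_j^2}{1+r_j^2}\le\ell,\qquad \frac d{\kappa^2}\le\ell,\qquad k\le2\ell .\tag4$$

The MSE divided by $\sigma^2$ is at most $\frac A2(\mathbb E|J|+d/\kappa^2)+\mathbb E\sum_{j\notin J}r_j^2$. Let $\mathcal O$ be the event that Step 2 is run.

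*Noise.* Condition on $\mathcal O$. In round $i$, put $x=(d/i)^{1/4}$. The indices with $r_j\le1$ have total weight at most

$$de^{-b_i(\tau-1)}=i\,x^4e^{-2x}\le i/2$$

times the weight of *stop*. Stopping in round $i$ means $i=|J|+1$. So the expected number of such indices drawn is at most

$$\sum_i\frac i2\,\mathbb P(\text{stop in round }i\mid\mathcal O)\le\frac{\mathbb E[\,|J|\mid\mathcal O]+1}2 .$$

At most $k$ other indices are drawn. Hence $\mathbb E[\,|J|\mid\mathcal O]\le2k+1$.

If $k\ge1$, then $\mathbb E|J|\le3k\le6\ell$. If $k=0$, then $\mathbb E|J|\le\mathbb P(\mathcal O)\le\mathbb P(Z_0\ge t)\le\kappa^{-2}\le\ell$. In both cases the noise term is at most $7A\ell/2$.

*Bias.* Let $r_j>\tau$. In any round where $j$ is available, *stop* is at most $e^{-(r_j-\tau)/\sqrt A}$ times as likely as $j$. Summing over rounds gives $\mathbb P(j\notin J\mid\mathcal O)\le e^{-(r_j-\tau)/\sqrt A}$. The function $(1+x^2)e^{-x/\sqrt A}$ decreases for $x\ge2\sqrt A$. Hence

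$$(1+r_j^2)\,\mathbb P(j\notin J\mid\mathcal O)\le1+\tau^2,$$

and this inequality is trivial when $r_j\le\tau$.

Since $A\ge8$, we have $\tau\le A-1$ and $s\ge1/2$. Also $1+\nu/\sqrt s\le\nu+3\le A-1$. Put $W=(-Z_0)_+/\sqrt{sd}$, so that $\mathbb EW^2\le1$. Outside $\mathcal O$ we have $R\le A-1+W$. Therefore, for every $j$,

$$(1+r_j^2)\,\mathbb P(j\notin J)\le1+\mathbb E(A-1+W)^2\le1+A^2 .$$

By (4), the bias term is at most $(1+A^2)\ell$. Finally, $1+A^2+7A/2\le(A+2)^2=(\nu+10)^2$. ∎

#### Separate parameters and budgets

The strongest oracle also moves budget toward the variables that need their weights. Algorithm 3 competes with it by estimating how many such variables there are. Write $\operatorname{soft}(x;c)=\operatorname{sign}(x)(|x|-c)_+$, applied to each coordinate.

> **Algorithm 3.** Let $\zeta=\mu D/\Delta$. Let $z_{(K)}$ be the $K$th largest $|\zeta_j|$, with $z_{(K)}=0$ for $K>d$.
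>
> 1. For $K=1,2,4,\dots$, say that test $K$ *fires* if $K\le d$ and $z_{(K)}+\sqrt{6K}\,Z_K>\sqrt K(1+\sqrt6\,t)$. Let $\hat K$ be the first $K$ whose test does not fire.
> 2. Put $\xi=\operatorname{soft}(\zeta;z_{(\hat K)})$, $\omega^2=24(\hat K-1)$ and $\tilde\xi=\operatorname{soft}(\xi+\omega Z';\,t\omega)$.
> 3. Return $M=\bar y+(\Delta/\mu)\big(\sqrt{3d}\,Z''/\kappa+\tilde\xi\big)$.

**Theorem 3.** *Algorithm 3 satisfies $\rho$-zCDP. For all $n,d,\kappa,\rho$ and every sample,*

$$\mathbb E\|M-\hat\theta\|^2\le C(1+\log\kappa)\,\ell_{\rm all}.$$

The proof is in Appendix A.2.

### 3.3 Limits of Private Regularization

By the *large-$\kappa$ regime* we mean that $\kappa\to\infty$ while the other parameters vary arbitrarily, subject to

$$\rho\le1,\qquad 2\rho n^2\ge d+4\log\kappa .$$

**Theorem 4.** *In the large-$\kappa$ regime,*

$$\Lambda_{\rm sep}\ge\Lambda_{\rm com}\ge(1-o(1))\Big(1+\frac{4\log\kappa}{d}\Big),\qquad \Lambda_{\rm all}\ge\Big(\frac1{80}-o(1)\Big)\log\kappa .$$

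Thus Theorem 1 has the optimal leading constant for every $d$, and Theorems 2 and 3 have the optimal order. Theorem 2 also has the optimal leading constant when $d=o(\log\kappa)$. The proof uses the following lemma.

**Lemma 2.** *Let $0<r<u$, and suppose $d_\alpha(P_1\|P_0)\le\alpha r^2/2$ for all $\alpha>1$.*

1. *If $P_0(E)\le e^{-u^2/2}$, then $P_1(E)\le e^{-(u-r)^2/2}$.*
2. *Let $\|b\|=r\ge\eta>0$. If a random vector $T$ satisfies $\mathbb E_0\|T\|^2\le\eta^2e^{-u^2/2}$, then*

$$\mathbb E_1\|T-b\|^2\ge(r-\eta)^2\big(1-e^{-(u-r)^2/2}\big).$$

*Proof.* Hölder's inequality gives $P_1(E)\le(e^{\alpha r^2/2}P_0(E))^{1-1/\alpha}$. Take $\alpha=u/r$ to obtain part 1. For part 2, apply Markov's inequality and part 1 to $E=\{\|T\|\ge\eta\}$. ∎

*Proof of Theorem 4.* Fix an integer $k\le n$ and put $r=\mu k$. For $v\in\{0,1\}^d$, let $\mathcal S_v$ have $k$ records equal to $(U_Yv,U_W)$. Its other records have zero responses and fixed weights. On $\mathcal S_v$ we have $\hat\theta=k\Delta v$ and $D=ak\Delta v$.

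Below, "take $r\approx x$" means that $r$ is the largest multiple of $\mu$ not exceeding $x$. Every $x$ we use satisfies $x^2\le d+t^2$, so $k\le n$. Every such $x$ also tends to infinity, so $r/x\to1$.

Let $M$ satisfy $\rho$-zCDP. By group privacy, its laws on any two samples $\mathcal S_v$ satisfy the hypothesis of Lemma 2.

We also use a prior under which the $v_j$ are independent Bernoulli($p$) variables. Put $\pi_j=\mathbb P(v_j=1\mid M)$, and let $\operatorname{kl}$ denote binary relative entropy. Independence gives the mutual information bound

$$\sum_jI(v_j;M)\le I(v;M)\le\mathbb E\,\mathrm{KL}\big(M(\mathcal S_v)\,\|\,M(\mathcal S_0)\big).$$

Group privacy and the optimality of the posterior mean then give

$$\sum_j\mathbb E\operatorname{kl}(\pi_j\|p)\le\frac{r^2}2,\qquad \mathbb E\|M-\hat\theta\|^2\ge(k\Delta)^2\sum_j\mathbb E\,\pi_j(1-\pi_j).\tag5$$

In each case below, $\Lambda$ is the ratio of $M$ to the oracle in question.

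*Common parameter, $d\le\kappa$.* Let $m=d+t^2$. We may assume $\Lambda\le m/d$. On $\mathcal S_0$ we have $\ell_{\rm com}=\sigma^2d/\kappa^2$. So $T=M/\sigma$ satisfies

$$\mathbb E_0\|T\|^2\le\frac m{\kappa^2}=\eta^2e^{-u^2/2},\qquad\text{where }\eta=\frac1t,\quad u^2=t^2-2\log(mt^2).\tag6$$

Since $d\le\kappa$, we have $u^2\ge t^2/2-O(\log t)\to\infty$. Take $r\approx u-\sqrt u$ and $v=(1,\dots,1)$. By Lemma 2, the MSE on $\mathcal S_v$ is at least $(1-o(1))\sigma^2r^2$. By Lemma 1(3), $\ell_{\rm com}(\mathcal S_v)\le(1+o(1))\sigma^2h(r)$. Hence

$$\Lambda\ge(1-o(1))\frac{d+u^2}{d}\ge(1-o(1))\frac{m-4\log m}{d}=(1-o(1))\frac md .$$

*Common parameter, $d>\kappa$.* Here it suffices to show $\Lambda\ge1-o(1)$. Take $p=\kappa^{-1/4}$ and $r\approx p\sqrt d$. By (5) and Pinsker's inequality $\operatorname{kl}(\pi\|p)\ge2(\pi-p)^2$, the average MSE is at least

$$\sigma^2r^2\Big(p(1-p)-\frac{r^2}{4d}\Big)=(1-o(1))\sigma^2pr^2 .$$

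Choosing $\lambda=1$ shows that $\mathbb E\ell_{\rm com}\le\sigma^2(d/\kappa^2+pr^2)=(1+o(1))\sigma^2pr^2$. The claim follows.

For the remaining cases, choose $\lambda_j=1-v_j$ and $\rho_j\propto1-a\lambda_j$ in (1). This gives

$$\ell_{\rm all}(\mathcal S_v)\le(\Delta/\mu)^2\Big(\sum_jv_j+d/\kappa\Big)^2.\tag7$$

*Free budgets, $d\le\sqrt\kappa$.* We may assume $\Lambda\le\log\kappa$. Then $T=\mu M/\Delta$ has $\mathbb E_0\|T\|^2\le(\log\kappa)/\kappa$. Apply Lemma 2 with $\eta=1$, $u^2=2\log(\kappa/\log\kappa)$, $r\approx\sqrt{\log\kappa}$ and $v=(1,0,\dots,0)$. With (7), this gives $\Lambda\ge(1/4-o(1))\log\kappa$.

*Free budgets, $d>\sqrt\kappa$.* Take $p=\kappa^{-1/2}$ and $r\approx\frac12\sqrt{pd\log(1/p)}$. We have $\operatorname{kl}(\pi\|p)\ge\pi\log(\pi/p)-\pi$. For small $p$, treating $\pi\le1/4$ and $\pi>1/4$ separately gives

$$\pi^2\le\frac\pi4+\frac{2\operatorname{kl}(\pi\|p)}{\log(1/p)}.$$

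By (5), $\sum_j\mathbb E\pi_j^2\le pd/2$, so the average MSE is at least $(\Delta/\mu)^2r^2pd/2$. Since $pd\ge\max\{1,d/\kappa\}$, (7) gives $\mathbb E\ell_{\rm all}\le5(\Delta/\mu)^2(pd)^2$. Therefore $\Lambda\ge(1-o(1))\log(1/p)/40$, as claimed. ∎

The samples compared in this proof have identical weights. The lower bounds therefore hold even when the weights are public.

For a single variable, which is the setting of [SSR], we can be more precise.

**Theorem 5.** *Let $d=1$, and let $\Lambda^*$ be the common value of the three prices. In the large-$\kappa$ regime,*

$$-\sqrt{2\rho}-o(1)\ \le\ \sqrt{\Lambda^*}-\Big(2\sqrt{\log\kappa}-\sqrt{\log\log\kappa}\Big)\ \le\ o(1).$$

The proof is in Appendix A.3.

### 3.4 Accounting for Sampling Error

Suppose $M$ has ratio $\Lambda$ to an oracle error $\ell$. Under any design of fixed size $n$, with design weights in the stated range, Minkowski's inequality gives

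$$\sqrt{\mathbb E\|M-\theta\|^2}\le\sqrt{\operatorname{tr}\operatorname{Var}(\hat\theta)}+\sqrt{\Lambda\,\mathbb E\ell}.$$

These expectations include the sampling. A steward may also want to publish an error bound, as in Theorem 2 of [SSR]. Algorithm 1 supplies one at no further privacy cost.

**Proposition 1.** *Let $z$ and $\chi^2$ be the upper $\delta/2$ quantiles of $N(0,1)$ and $\chi^2_d$. On every sample, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|M-\hat\theta\|\le\sigma\Big[\hat\lambda\big(Q+z/\sqrt\varepsilon\big)+(1-a\hat\lambda)\chi/\sqrt\beta\Big].$$

*Proof.* Each of the inequalities $r\le Q+z/\sqrt\varepsilon$ and $\|Z\|\le\chi$ fails with probability $\delta/2$. When both hold, the claim follows from the triangle inequality. ∎

Adding this radius to a valid public or private bound on $\|\hat\theta-\theta\|$ gives a confidence region for $\theta$.

No such radius can reflect the full gain from shrinkage. To see this, let $d=1$, $\rho\le1/2$ and $k=\lfloor1/\mu\rfloor\le n$. Suppose a $\rho$-zCDP interval covers $\hat\theta$ with probability at least $1-\delta$ on every sample. Group privacy with $\alpha=2$ gives $P_1(E)^2\le eP_0(E)$ for its laws on $\mathcal S_1$ and $\mathcal S_0$. On $\mathcal S_0$, the interval therefore contains both $0$ and $k\Delta\ge\sigma/2$ with probability at least $(1-\delta)^2/e-\delta$. Yet the oracle's root MSE there is $\sigma/\kappa$. This is why we state our main results as oracle inequalities.

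## 4 Comparative Analyses

We now compare our guarantees with three existing approaches. The proofs are in Appendix A.4.

### 4.1 The Two-Step Procedure

For $d=1$, Algorithm 1 of [SSR] draws $\hat\lambda\in[0,1]$ from the density proportional to

$$\exp\left(-\frac{c}{\Delta_\ell}\Big[\frac{\Delta^2(1-a\lambda)^2}{2\rho_2}+\lambda^2D^2\Big]\right),\qquad c=\sqrt{\rho_1/2},\quad\Delta_\ell=a^2\Delta^2 .\tag8$$

It releases $\hat\lambda$ and then applies the Gaussian mechanism with budget $\rho_2$.

**Proposition 2.** *Fix $\rho_1,\rho_2>0$ and let $\rho=\rho_1+\rho_2$.*

1. *For $\kappa\ge2$, this procedure has ratio at least $c'\kappa^2$ to $\ell_{\rm com}$, where $c'>0$ depends only on $\rho_1$ and $\rho_2$. The same holds with any larger $\Delta_\ell$.*
2. *Suppose $\rho<\sqrt{\rho_1/2}$, as happens when $\rho_1=\rho_2<1/8$. Then, for fixed $\kappa$ and all large $n$, the procedure does not satisfy $\rho$-zCDP.*

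Part 2 contradicts Theorem 1 of [SSR]. The argument there takes the sensitivity of $D^2$ to be the square of the sensitivity of $|D|$, whereas it can be about $2n$ times that. Part 1 shows that correcting $\Delta_\ell$ does not restore accuracy. Releasing $\hat\theta+\sigma Z$ with no shrinkage already has ratio $\kappa^2$.

### 4.2 Trimming and Post-Processing

For $d=1$, let $\ell_{\rm trim}$ be the least MSE of the Gaussian mechanism applied with the capped weights $\min\{w_i,\bar w\}$, over all caps $\bar w$.

**Proposition 3.** *Let $d=1$, $\rho\le1$, $L_W\le N/(2n)$ and $n\ge2\kappa\lceil1/\mu\rceil$. Every $\rho$-zCDP algorithm has ratio at least $e^{-8}\kappa^2/4$ to one of $\ell_{\rm trim}$ and $\ell_{\rm com}$.*

Another approach releases noisy weighted and unweighted means and then combines them, for example by the rules of [DJ, Ca, CZY, AKS]. This cannot attain Theorem 2, even if $\bar y$ is supplied exactly and for free.

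**Proposition 4.** *Suppose $M$ depends on the sample only through $(\bar y,\ \hat\theta+\sigma Z)$. Let $\rho\le1$, $L_W\le N/n$ and $n\ge4t\sqrt d/\mu$. As $\kappa\to\infty$, uniformly in $d$, the ratio of $M$ to $\ell_{\rm sep}$ is at least $(4-o(1))\log\kappa$.*

## 5 Discussion

Choosing the shrinkage privately costs a factor that is only logarithmic in the weight ratio. When the benchmark divides its budget evenly among $d$ variables, that logarithm is divided by $d$.

Our results are theoretical, and we have not optimized the lower-order constants. For the Panel Study of Income Dynamics data in [SSR], where $\kappa\approx4.4$, our bounds do not by themselves establish a practical gain. Like [SSR], we treat weights as fixed attributes of records, which excludes calibration that links the weights of different respondents. The leading constant of $\Lambda_{\rm all}$ remains open in general, as does that of $\Lambda_{\rm sep}$ when $d$ is at least of order $\log\kappa$.

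## Appendix A. Proofs

### A.1 Proof of Lemma 1

For part 1, note that $1-a\lambda\ge\max\{1/\kappa,1-\lambda\}$ and that $\min_\lambda[d(1-\lambda)^2+\lambda^2q^2]=h(q)$. Taking $\lambda=0$ gives $F\le d$.

For part 2, if $q^2\le a(1-a)d$, then $\lambda_1(q)=1$ and the claim is immediate. Otherwise $F(q)=dq^2/(a^2d+q^2)$. Since $L_1(1;q)=q^2+(1-a)^2d$, the claim follows from

$$q^2(d+q^2)-\big(q^2+(1-a)^2d\big)(a^2d+q^2)=a(1-a)d\,\big(2q^2-a(1-a)d\big)\ge0 .$$

For part 3, take $\lambda=d/(d+\beta q^2)$. Use $1-a\lambda\le1-\lambda+1/\kappa$ and the triangle inequality in $\mathbb R^2$. Part 4 follows directly from the definition of $L_\beta$. ∎

### A.2 Proof of Theorem 3

*Privacy.* Each $\zeta_j$ and each $z_{(K)}$ has sensitivity at most $\mu$. The tests cost $\sum_K\rho/(6K)\le\rho/3$.

Put $\hat k=\hat K-1$. For fixed $\hat K$, the vector $\xi$ has at most $\hat k$ nonzero coordinates on any sample, and each coordinate has sensitivity at most $2\mu$. Its squared sensitivity is therefore at most $8\hat k\mu^2$, so Step 2 costs at most $\rho/3$. If $\hat k=0$, then $\xi=0$ and the step is free.

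Finally, $\bar y$ has sensitivity $\sqrt d\,\Delta/\kappa$, so its release costs $\rho/3$.

*The oracle.* Let $B^2=\mu^2\ell_{\rm all}/\Delta^2$. Optimizing the budgets by the Cauchy–Schwarz inequality gives

$$B^2=\min_{\lambda\in[0,1]^d}\Big[\Big(\sum_j(1-a\lambda_j)\Big)^2+\sum_j\lambda_j^2\zeta_j^2\Big].$$

Thus $B\ge d/\kappa$. At a minimizer, at most $\lfloor2B\rfloor$ indices have $\lambda_j\le1/2$, and the other indices satisfy $\sum\zeta_j^2\le4B^2$. Hence, for $x\ge0$,

$$\sum_j\min\{\zeta_j^2,x\}\le\lfloor2B\rfloor x+4B^2.\tag9$$

*The tests.* For $K\ge4B$, taking $x=z_{(K)}^2$ in (9) gives $z_{(K)}^2\le8B^2/K\le K$. Such a test fires with probability at most $\kappa^{-2}$. If $\hat k\ge1$, then test $\hat K/2$ fired. Summing over powers of two,

$$\mathbb E\hat k^2\le64B^2+\sum_{K\le d}4K^2\kappa^{-2}\le70B^2.$$

*Noise.* We have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. Given $\hat K$, each zero coordinate of $\xi$ therefore contributes at most $\omega^2\kappa^{-2}$ to $\mathbb E\|\tilde\xi-\xi\|^2$. Each nonzero coordinate contributes at most $\omega^2\mathbb E(|Z|+t)^2\le\omega^2(1+t)^2$. So

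$$\mathbb E\|\tilde\xi-\xi\|^2\le24\,\mathbb E\big[\hat k^2(1+t)^2+\hat k\,d/\kappa^2\big]=O\big((1+t)^2B^2\big).$$

*Bias.* If $\hat K>d$, then $z_{(\hat K)}=0$. Otherwise test $\hat K$ did not fire, so

$$z_{(\hat K)}\le\sqrt{\hat K}\big(1+2\sqrt6\,t+\sqrt6\,(-Z_{\hat K}-t)_+\big).$$

Bounding the last term by a sum over all tests gives

$$\mathbb Ez_{(\hat K)}^2\le2(1+2\sqrt6\,t)^2\,\mathbb E\hat K+12\sum_{K\le d}K\kappa^{-2}=O\big((1+t)^2(1+B)\big).$$

Now $\|\zeta-\xi\|^2=\sum_j\min\{\zeta_j^2,z_{(\hat K)}^2\}$ and $\lfloor2B\rfloor(1+B)\le6B^2$. So (9) gives $\mathbb E\|\zeta-\xi\|^2=O((1+t)^2B^2)$.

To finish, note that $\mu(M-\hat\theta)/\Delta=\tilde\xi-\zeta+\sqrt{3d}\,Z''/\kappa$. The last term has expected squared norm $3d^2/\kappa^2\le3B^2$. ∎

### A.3 Proof of Theorem 5

Note that $\sqrt{2\log t}=\sqrt{\log\log\kappa}+o(1)$.

*Lower bound.* Consider an algorithm with ratio $\Lambda$. We may assume $\Lambda\le1+t^2$. Then (6) holds with $u=t-o(1)$. Put

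$$g=\sqrt{2\log(t\log t)}=\sqrt{2\log t}+o(1),$$

and take $r\approx u-g$. Since $F\le1$, Lemma 2 gives

$$\sqrt\Lambda\ge\Big(r-\frac1t\Big)\Big(1-\frac1{t\log t}\Big)^{1/2}\ge t-g-\mu-o(1).$$

*Upper bound.* Let $\beta=t^{-3/2}$, $r=|D|/\sigma$ and $x=\sqrt{1-\beta}\,r$. Draw $V=x+Z$. Apply the Gaussian mechanism with budget $\beta\rho$, using $\lambda=0$ if $V\ge t$ and $\lambda=1$ otherwise. This satisfies $\rho$-zCDP. With $\Phi$ the normal distribution function, its MSE divided by $\sigma^2$ is at most

$$r^2\Phi(t-x)+t^{3/2}\big(\Phi(x-t)+\kappa^{-2}\big).$$

Suppose $r\le1$. Then $r^2\le2F(r)$, and $\Phi(x-t)\le\kappa^{-2}e^{tr}=O(F(r))$. For the last step, use $F\ge\kappa^{-2}$ if $r\le1/t$, and $F\ge1/(2t^2)$ otherwise. The ratio on these samples is $O(t^{3/2})$.

Suppose $r>1$. Since $1/F(r)\le1+r^{-2}$, for large $t$ the ratio is at most $2+\psi(x)/(1-\beta)$, where

$$\psi(x)=x^2\Phi(t-x)+2t^{3/2}\Phi(x-t).$$

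Fix $c>0$ and now put $g=\sqrt{2\log t}-c$. The normal tail asymptotics give $t\Phi(-g)=t^{o(1)}$ and $t\Phi(-g)/g\to\infty$. For large $t$ there are three ranges.

- If $x\le t-g$, then $\psi(x)\le(t-g)^2+o(t)$.
- If $|x-t|\le g$, then $2t^{3/2}\le x^2/2$. So $\psi(x)\le(t+g)^2(1-\Phi(-g)/2)\le(t-g)^2$.
- If $x\ge t+g$, then $\psi(x)\le2t^{3/2}+\sup_{z\ge g}2(t^2+z^2)\Phi(-z)=o(t^2)$.

Hence $\sqrt{\Lambda^*}\le t-g+o(1)$. Since $c>0$ is arbitrary, the theorem follows. ∎

### A.4 Proofs of Propositions 2–4

*Proof of Proposition 2.* On $\mathcal S_0$ we have $D=0$. Since $a\ge1/2$, the exponent in (8) lies in $[-2c/\rho_2,0]$ for any $\Delta_\ell\ge a^2\Delta^2$. Hence $\mathbb P(\hat\lambda\le1/2)\ge e^{-2c/\rho_2}/2$. On this event the noise variance is at least $\Delta^2/(8\rho_2)$, while $\ell_{\rm com}=\Delta^2/(2\rho\kappa^2)$. This proves part 1.

For part 2, choose $x\in(0,1)$ with $cx^2>\rho$, and take $k=n$. On $\mathcal S_0$, the density of $\hat\lambda$ is a positive continuous function $f_0$ that does not depend on $n$. On $\mathcal S_1$, it is proportional to $f_0(\lambda)e^{-cn^2\lambda^2}$.

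Integrating over $[0,1/n]$ bounds the normalizing constant from below. So on $\mathcal S_1$, the event $\hat\lambda\ge x$ has probability at most a constant times $ne^{-cx^2n^2}$.

Suppose the procedure satisfied $\rho$-zCDP. Apply Lemma 2(1) with the two samples exchanged, $r=n\sqrt{2\rho}$ and $u\sim nx\sqrt{2c}$. It gives $\int_x^1f_0\to0$ as $n\to\infty$, a contradiction. ∎

*Proof of Proposition 3.* Let $k=\lceil1/\mu\rceil$, so that $r=\mu k\in[1,2]$. Let $\mathcal S$ have $k$ records $(0,U_W)$. Give its other records weight $N/(2n)$ and responses summing to $2k(\kappa-1)U_Y$. Then $D=-ak\Delta$. Capping the weights at $N/n$ causes no bias, so $\ell_{\rm trim}(\mathcal S)\le\sigma^2/\kappa^2$.

Obtain $\mathcal S'$ by changing the responses of the first $k$ records to $U_Y$. Now $D=0$, so $\ell_{\rm com}(\mathcal S')=\sigma^2/\kappa^2$. The two values of $\hat\theta$ differ by $r\sigma$.

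Apply Lemma 2(2) to $T=(M-\hat\theta(\mathcal S))/\sigma$, with $\eta=1/2$ and $u=4$. It shows that the MSE is at least $e^{-8}\sigma^2/4$ on one of the two samples. ∎

*Proof of Proposition 4.* For $v\in\{0,1\}^d$, take $k$ records $(U_Yv,U_W)$ and $k$ records $(U_Y(\mathbf 1-v),N/n)$, with all other responses zero. Then $\bar y$ does not depend on $v$, and $D=\sigma rv$ with $r=ak\mu/\sqrt d$. The assumptions allow us to choose $k\le n/2$ so that $r=t-\sqrt t+O(1)$.

Let the $v_j$ be independent Bernoulli($p$) variables with $p=t/\kappa^2$. Then

$$\mathbb E\ell_{\rm sep}\le\sigma^2d(\kappa^{-2}+p)=\sigma^2dp(1+1/t).$$

We may assume that $M$ has ratio $\Lambda\le t^2$. For some $j$, the conditional risks $R_b=\sigma^{-2}\,\mathbb E[(M_j-\hat\theta_j)^2\mid v_j=b]$ satisfy

$$(1-p)R_0+pR_1\le\Lambda p(1+1/t).$$

In particular, $R_0=O(t^3\kappa^{-2})$.

The laws of the observations given $v_j=0$ and $v_j=1$ differ only in one independent Gaussian coordinate, which is shifted by $r$ standard deviations. So Lemma 2(2) applies to $T=(M_j-\bar y_j)/\sigma$, with $\eta=1$ and $u=t-o(1)$. It gives $R_1\ge(1-o(1))t^2$. Hence $\Lambda\ge(1-o(1))t^2=(4-o(1))\log\kappa$. ∎
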